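\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\sg}{\mathsf g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Minimax Risk of Compressive Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax risk, including its leading constant, of estimating the covariance of $n$ vectors in $\RR^d$ when each is seen through an independent random projection of dimension $m=o(d)$. Azizyan, Krishnamurthy and Singh identified the rates up to logarithmic factors. Here the effective sample size is shown to be exactly $N=nm(m+1)/d^2$. For arbitrary data with entries in $[-1,1]$, the entrywise risk is $(2+o(1))\sqrt{\log d/N}$ whenever this quantity tends to zero. The spectral risk is found for $N\gg d$, both for arbitrary and for Gaussian data, and it has a phase transition where the effective rank crosses $m$. A centered back-projection estimator attains these risks. The original estimator does not: with one measurement per vector it needs 50\% more samples.
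\end{abstract}

\section{Introduction}

Principal components, discriminant rules and graphical models are all computed from a covariance matrix. When sensing or communication is expensive, this matrix has to be estimated from a few linear measurements of each data vector. Azizyan, Krishnamurthy and Singh~\cite{aks} showed that this is possible without structural or distributional assumptions, provided that a fresh random projection is used for each vector. They also showed that compression from $d$ to $m$ dimensions reduces the sample size from $n$ to roughly $nm^2/d^2$.

Their upper and lower bounds differ by factors that grow with the problem. For data with entries in $[-1,1]$, for example, they place the entrywise risk between constant multiples of
\[
\frac{\sqrt{\log d}}{\log (nd)}\sqrt{\frac{d^2}{nm^2}}\qquad\text{and}\qquad \log^{3/2}(nd)\sqrt{\frac{d^2}{nm^2}} .
\]
We close this gap, and the one in spectral norm, to a factor $1+o(1)$. Define
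\[
N=\frac{nm(m+1)}{d^2},\qquad \kappa=\frac{r}{\sqrt{m(m+1)}},\qquad
\psi(\kappa)=\begin{cases}(1+\kappa)\sqrt\kappa,&\kappa\le1,\\ 2\kappa,&\kappa\ge 1.\end{cases}
\]
The entrywise risk above is asymptotic to $2\sqrt{\log d/N}$. For data with squared lengths at most $r$ and covariance of spectral norm at most one, the spectral risk is asymptotic to $\psi(\kappa)\sqrt{d/n}$, under the growth conditions of Theorem~\ref{thm:spec_lower}.

The first part of the paper proves the upper bounds. We subtract a multiple of the observed projection from each back-projected outer product, which removes noise that is due only to the measurement. We then compute the first-order size of the error by Gaussian comparison.

The second part shows that no estimator does better. The main difficulty is the entrywise problem, where the hard data must lie in a cube and have coordinates of variance close to one. Such data are far from Gaussian. We prove that, after any random projection with $m=o(d)$, they nevertheless carry asymptotically no more Fisher information about differences between coordinate variances than Gaussian data do.

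The rest of this section fixes notation, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:estimator} defines the estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists the cases that remain open. Four lemmas are proved in the appendix.

\subsection{Setup}
The data are the columns $x_1,\dots,x_n$ of $X\in\RR^{d\times n}$, and $\Sigma_X=XX^T/n$. We observe $(\Phi_t,y_t)_{t=1}^n$, where $y_t=\Phi_tx_t$ and the $\Phi_t$ are independent, uniformly distributed orthogonal projections of rank $m$. Throughout, $d\ge4$, $1\le m<d$ and $\gamma=m/d$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. For $\eta>0$ and $1\le r\le d$, let
\begin{gather*}
\cX_\infty(\eta)=\{X:\|X\|_\infty^2\le\eta\},\qquad
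\cX_2(\eta,r)=\{X:\|\Sigma_X\|_2\le\eta,\ \max_t|x_t|^2\le\eta r\},\\
\Theta(\eta,r)=\{\Sigma\succeq0:\|\Sigma\|_2\le\eta,\ \tr\Sigma\le\eta r\}.
\end{gather*}
Thus $r$ plays the role of an effective rank. The corresponding minimax risks are
\[
\cR_\infty=\inf_{\hat\Sigma}\sup_{\cX_\infty(\eta)}\EE\|\hat\Sigma-\Sigma_X\|_\infty,\quad
\cR_2=\inf_{\hat\Sigma}\sup_{\cX_2(\eta,r)}\EE\|\hat\Sigma-\Sigma_X\|_2,\quad
\cR_G=\inf_{\hat\Sigma}\sup_{\Theta(\eta,r)}\EE\|\hat\Sigma-\Sigma\|_2 .
\]
In the first two, the data are deterministic. In the third, the $x_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$. Limits are taken along arbitrary sequences $(n,m,d,r)$, and $m$ may stay fixed. The letters $C,c$ denote positive universal constants unless stated otherwise.

\section{Related Work}\label{sec:related}

The closest work is~\cite{aks}, from which we take the model, the de-biasing identity and the Beta decomposition of a projected vector. Later papers analyze unbiased estimators for other sketches, such as sparse~\cite{pourkamali} and data-aware~\cite{chen} ones, and Cai and Zhang~\cite{cai} treat spiked covariances with $m=1$. For missing coordinates, Lounici~\cite{lounici} obtained nearly optimal spectral rates and Abdalla~\cite{abdalla} obtained dimension-free bounds. Recent minimax results concern eigenvectors under adaptive measurements~\cite{saad} and subspaces of fixed rank under Gaussian sketches~\cite{yang}. The factor $m(m+1)$ also appears in~\cite{yang}, as a low-signal Fisher information. These papers give rates up to constant or logarithmic factors. We know of no earlier determination of the leading constant of $\cR_\infty$, $\cR_2$ or $\cR_G$.

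Without compression, Koltchinskii and Lounici~\cite{kl} found the order of the spectral error of the Gaussian sample covariance. Han~\cite{han} found its first-order value and exhibited a phase transition related to that of Baik, Ben Arous and P\'ech\'e~\cite{bbp}. The transition in $\psi$ comes from the same mechanism, an outlier leaving a bulk of eigenvalues, but it concerns the best possible estimator.

We use two general-purpose tools, for which we claim no novelty and include proofs. Lemma~\ref{lem:lindeberg} is Lindeberg's method applied to a soft maximum, as in~\cite{chatterjee,cck}. Lemma~\ref{lem:bayes} is a bound of van Trees type; see~\cite{gill} for quadratic loss and~\cite{ozgur,young} for $L_q$ losses. Our information bound for the cube treats scores of sums as conditional expectations, as in the Fisher information central limit theorem~\cite{abbn,jb}. Reeves~\cite{reeves} proved related Gaussian approximations of random projections in entropy.

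\section{The Covariance Estimator}\label{sec:estimator}

The de-biasing proposition of~\cite{aks}, extended by linearity, states that for symmetric $H$,
\[
\cL(H):=\EE\,\Phi H\Phi=aH+b\tr(H)I,\qquad a=\frac{m(md+d-2)}{d(d+2)(d-1)},\quad b=\frac{m(d-m)}{d(d+2)(d-1)} .
\]
We have $\cL(I)=\gamma I$, $b\le a$, and
\[
\cL^{-1}(H)=\frac1a\Big(H-\frac b\gamma\tr(H)I\Big),\qquad \frac{m(m+1)}{d(d+2)}\le a\le\frac{m(m+1)}{d^2}.
\]
For a scalar $\beta$, define
\[
\hat\Sigma_\beta=\beta I+\cL^{-1}\Big(\frac1n\sum_{t=1}^n\big(y_ty_t^T-\beta\Phi_t\big)\Big).
\]
This is unbiased for every $\beta$, and $\hat\Sigma_0$ is the estimator of~\cite{aks}. The term $\beta\Phi_t$ is a control variate. We take $\beta$ to be the upper bound on $|x_t|^2/d$ that the class prescribes.

\section{Upper Bounds and Consequences}\label{sec:upper}

We begin with the two distribution-free bounds.

\begin{theorem}[$\ell_\infty$ Upper Bound]\label{thm:inf_upper}
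For every $n$, $X\in\cX_\infty(\eta)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\Sigma_\eta-\Sigma_X\|_\infty\le\eta\left[\big(2+C\sqrt{m/d}\big)\sqrt{\frac{\log(3d/\delta)}N}+C\,\frac{\log(3d/\delta)}N\right].
\]
\end{theorem}

\begin{theorem}[Spectral Upper Bound]\label{thm:spec_upper}
If $m/d\to0$, $N/d\to\infty$ and $r\to\infty$, then
\[
\sup_{X\in\cX_2(\eta,r)}\EE\|\hat\Sigma_{\eta r/d}-\Sigma_X\|_2\le(1+o(1))\,\eta\,\psi(\kappa)\sqrt{d/n}.
\]
\end{theorem}

\begin{corollary}[Gaussian Upper Bound]\label{cor:gauss}
If in addition $r/\log n\to\infty$, then $\cR_G\le(1+o(1))\,\eta\,\psi(\kappa)\sqrt{d/n}$.
\end{corollary}

These results compare with~\cite{aks} as follows.
\begin{enumerate}
\item Theorem~\ref{thm:inf_upper} replaces $\log^3(nd/\delta)$ under the square root, and $\log^2(nd/\delta)$ in the second term, by $\log(3d/\delta)$. It also removes the restriction on $\delta$.
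\item On $\cX_2(\eta,r)$, the leading part of the spectral bound of~\cite{aks} is $C\eta(\sqrt\kappa+\kappa)\sqrt{d\log d/n}$. Theorem~\ref{thm:spec_upper} removes the logarithm and shows that the two terms do not add. For $\kappa\ge1$ the first term has no first-order effect, even when the two are of the same order.
\item The Gaussian spectral class of~\cite{aks} is $\Theta(\eta,d)$. There the bound reads $(2+o(1))\eta\sqrt{d/N}$, and the condition $N/d\to\infty$ only says that this is $o(\eta)$.
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

The constants above cannot be improved by any estimator. We state each lower bound together with its matching upper bound.

\begin{theorem}[Exact $\ell_\infty$ Risk]\label{thm:inf_lower}
If $m/d\to0$ and $N/\log d\to\infty$, then
\[
\cR_\infty=(2+o(1))\,\eta\sqrt{\frac{d^2\log d}{nm(m+1)}} .
\]
\end{theorem}

\begin{theorem}[Exact Spectral Risk]\label{thm:spec_lower}
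If $m/d\to0$, $N/d\to\infty$ and $r/\log n\to\infty$, then both $\cR_2$ and $\cR_G$ equal
\[
(1+o(1))\,\eta\,\psi\!\left(\frac{r}{\sqrt{m(m+1)}}\right)\sqrt{\frac dn}.
\]
\end{theorem}

In particular, adversarial data are no harder than Gaussian data to first order. Finally, the estimator without centering misses the optimal constant for every fixed $m$.

\begin{proposition}[Cost of not centering]\label{prop:uncentered}
If $m/d\to0$, $N/d\to\infty$ and the $x_t$ are i.i.d.\ $\mathcal N(0,\eta I)$, then
\[
\EE\|\hat\Sigma_0-\eta I\|_2=(2+o(1))\,\eta\sqrt{\frac{m+2}{m+1}}\sqrt{\frac dN}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

We collect the tools, then prove the upper bounds, and then the lower bounds. By scaling we take $\eta=1$. By passing to subsequences we may assume that $\kappa$ converges in $[0,\infty]$. Note that $\max(\kappa,\sqrt\kappa)\le\psi(\kappa)\le2\max(\kappa,\sqrt\kappa)$.

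\subsection{Preliminary Tools}

For a unit vector $u$, the Beta decomposition of~\cite{aks} is
\begin{equation}\label{eq:beta}
\Phi u=\omega u+\sqrt{\omega(1-\omega)/d}\;\alpha .
\end{equation}
Here $\omega\sim\mathrm{Beta}(\frac m2,\frac{d-m}2)$, and $\alpha$ is independent of $\omega$ and uniform on the sphere of radius $\sqrt d$ in $u^\perp$. For $k\ge2$ and unit $v$, standard moment bounds give
\begin{equation}\label{eq:moments}
\EE\omega=\gamma,\quad \EE\omega^k\le\EE\omega^2=\tfrac{m(m+2)}{d(d+2)}\le3\gamma^2,\quad
\|\omega-\gamma\|_{L^8}\le\tfrac{C\gamma}{\sqrt m},\quad \|v^T\alpha\|_{L^k}\le C\sqrt k .
\end{equation}

A centered variable $\xi$ has \emph{type} $(\sigma,B)$ if $\EE|\xi|^k\le\frac{k!}2\sigma^kB^{k-2}$ for all integers $k\ge2$. By Bernstein's inequality~\cite[Theorem 2.10]{blm}, the average of $n$ independent such variables exceeds $\sigma\sqrt{2z/n}+\sigma Bz/n$ in absolute value with probability at most $2e^{-z}$.

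A GOE matrix $\Omega$ is a centered symmetric Gaussian matrix with $\Var\tr(\Omega H)=2\|H\|_F^2$ for symmetric $H$. Both $\Omega$ and a $d\times d$ standard Gaussian matrix have expected spectral norm at most $2\sqrt d$~\cite{ds}. The expected norm of a centered symmetric Gaussian matrix $\Gamma$ is monotone in its covariance, by Jensen's inequality. A net argument gives
\begin{equation}\label{eq:net}
\EE\|\Gamma\|_2\le C\sqrt d\,\max_{|v|=1}\|v^T\Gamma v\|_{L^2}.
\end{equation}

The next three lemmas are proved in the appendix.

\begin{lemma}[Error of one observation]\label{lem:decomp}
Let $x=\sqrt s\,u$ with $|u|=1$ and $s\le r$, let $y=\Phi x$, and let $\beta=r/d$. Then $Z=\beta I+\cL^{-1}(yy^T-\beta\Phi)-xx^T$ is the sum of the centered matrices
\begin{align*}
Z^0&=\zeta\,xx^T+\zeta'(s/d)I,\\
Z^1&=\nu(\omega)(x\alpha^T+\alpha x^T),\qquad\text{where }\nu(\omega)=a^{-1}\sqrt{s/d}\;\omega^{3/2}(1-\omega)^{1/2},\\
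Z^2&=a^{-1}\big[(s/d)\,\omega(1-\omega)(\alpha\alpha^T-\EE\alpha\alpha^T)-\beta(\Phi-\gamma I)\big].
\end{align*}
The scalars $\zeta,\zeta'$ have variance at most $C/m$ and absolute value at most $C(\omega+\gamma)/a$. For unit $v,w$, the variable $v^TZ^2w$ has type $(C\kappa,C/\gamma)$. For symmetric $H$,
\begin{equation}\label{eq:bulk}
\Var\tr(Z^2H)\le2(1+C\gamma)\kappa^2\|H\|_F^2 .
\end{equation}
\end{lemma}

The superscripts on $Z$, and on $W$ below, are labels and not powers.

\begin{lemma}[Gaussian replacement]\label{lem:lindeberg}
Let $Z_1,\dots,Z_n$ be independent symmetric $d\times d$ matrices such that $v^TZ_tv$ has type $(\sigma,B)$, with $B\ge1$, for every unit $v$. Let $\Gamma$ be centered Gaussian with the covariance of $W=n^{-1/2}\sum_tZ_t$. Let $M$ be symmetric and independent of these, with $\EE\|M\|_2=O(\sigma\sqrt d)$. If $B^2d/n\to0$, then
\[
\EE\|M+W\|_2=\EE\|M+\Gamma\|_2+o(\sigma\sqrt d).
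\]
\end{lemma}

For $B=C/\gamma$, the condition $B^2d/n\to0$ is equivalent to $N/d\to\infty$.

\begin{lemma}[Lower bound from the score]\label{lem:bayes}
Let $G$ be a standard Gaussian vector in a Euclidean space that carries two further norms $\|\cdot\|$ and $\|\cdot\|'$. Put $\sg=\EE\|G\|$ and $\cK=\{\theta:\|\theta\|'\le\Lambda\EE\|G\|'\}$. Suppose that the complete data have a positive density $q_\theta$, smooth in $\theta\in\cK$, with $\sup_{\cK}\EE_\theta|\nabla_\theta\log q_\theta|<\infty$. Let $S_\theta$ be the conditional expectation of $\nabla_\theta\log q_\theta$ given the observations, and take $G$ independent of the data. If $\epsilon\ge0$ and
\begin{equation}\label{eq:score}
\EE_\theta\big\|\rho S_\theta+\sqrt{1-\rho^2}\,G\big\|\le(1+\epsilon)\sg\qquad\text{for all }\theta\in\cK,\ \rho\in[0,1],
\end{equation}
then every estimator satisfies $\sup_{\theta\in\cK}\EE_\theta\|\hat\theta-\theta\|\ge\big(1-2\sqrt{\epsilon+8/\Lambda}\big)\sg$.
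\end{lemma}

\subsection{Upper Bounds}

\noindent\textbf{Proof of Theorem~\ref{thm:inf_upper}:}
Apply Lemma~\ref{lem:decomp} with $r=d$, so that $\kappa=\sqrt{n/N}\asymp1/\gamma$. The coordinates of $x$ are bounded by one, so $\|Z^0_{ij}\|_{L^2}\le C$ and $\|Z^1_{ij}\|_{L^2}\le C\sqrt\kappa$. Taking $H=(e_ie_j^T+e_je_i^T)/2$ in~\eqref{eq:bulk} gives
\[
\|Z_{ij}\|_{L^2}\le\sigma_{ij}:=(1+C\sqrt\gamma)\,\kappa\sqrt{1+\mathbf 1\{i=j\}} .
\]
Also $a|Z^0_{ij}+Z^1_{ij}|\le C(\omega+\gamma)+\omega(|\alpha_i|+|\alpha_j|)$. With~\eqref{eq:moments} and the type of $Z^2_{ij}$, this yields $\EE|Z_{ij}|^k\le k!\,C^k\gamma^{2-2k}$. Hence $Z_{ij}$ has type $(\sigma_{ij},C\kappa)$.

Apply Bernstein's inequality with $z=\log(3d/\delta)$ on the diagonal and $z=2\log(3d/\delta)$ off it. In both cases the threshold is at most the claimed bound. The total failure probability is at most $2\delta/3+\delta^2/9\le\delta$. \qed

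\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:spec_upper}:}
Fix $X\in\cX_2(1,r)$; all estimates below are uniform in $X$. Apply Lemma~\ref{lem:decomp} to each $x_t=\sqrt{s_t}\,u_t$ and put $W^j=n^{-1/2}\sum_tZ_t^j$. We must show that $W=W^0+W^1+W^2$ has $\EE\|W\|_2\le(1+o(1))\psi(\kappa)\sqrt d$. Call a matrix \emph{negligible} if its expected spectral norm is $o(\psi(\kappa)\sqrt d)$.

\emph{Step 1: the first two terms.}
Bound the $x_tx_t^T$ part of $W^0$ in Frobenius norm and the scalar part by its standard deviation. This gives $\EE\|W^0\|_2\le Cr/\sqrt m\le C\kappa\sqrt m$, so $W^0$ is negligible.

Let $g_t=\chi_t\alpha_t/\sqrt d+\xi_tu_t$, where $\chi_t$ has the chi distribution with $d-1$ degrees of freedom, $\xi_t\sim\mathcal N(0,1)$, and these are independent of everything else. The $g_t$ are standard Gaussian vectors, independent of the $\omega_t$, and $\EE|g_t-\alpha_t|^2\le C$. Put $\bar\nu_t=\nu_t(\gamma)$ and $\varepsilon_t=\nu_t(\omega_t)-\bar\nu_t$. We have
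\[
\big|\omega^{3/2}\sqrt{1-\omega}-\gamma^{3/2}\sqrt{1-\gamma}\big|\le C(\sqrt\omega+\sqrt\gamma)|\omega-\gamma|\qquad(\gamma\le1/2),
\]
so~\eqref{eq:moments} gives $\|\varepsilon_t\|_{L^4}\le C\sqrt{\kappa/m}$. Also $\bar\nu_t\le C\sqrt\kappa$. Define
\[
L=n^{-1/2}\sum_t\bar\nu_t(x_tg_t^T+g_tx_t^T).
\]
Then $W^1-L$ is the sum of the following two matrices and their transposes:
\[
n^{-1/2}\sum_t\nu_t(\omega_t)\,x_t(\alpha_t-g_t)^T,\qquad n^{-1/2}\sum_t\varepsilon_tx_tg_t^T .
\]
The first has independent centered terms, so its expected Frobenius norm is at most $C\sqrt{\kappa r}\le C\kappa\sqrt m$. Given the $\omega_t$, the second is distributed as $R^{1/2}$ times a $d\times d$ standard Gaussian matrix, where $R=\frac1n\sum_t\varepsilon_t^2x_tx_t^T$. Moreover
\[
\EE\|R\|_2\le\|\EE R\|_2+\EE\|R-\EE R\|_F\le\frac{C\kappa}m\Big(1+\frac r{\sqrt n}\Big)\le C\kappa^2\Big(\frac1r+\frac1{\sqrt n}\Big)=o(\kappa^2).
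\]
Thus $W-L-W^2$ is negligible.

If $\kappa\to\infty$, then $L$ is negligible too, since $\EE\|L\|_2\le C\sqrt{\kappa d}$. Lemma~\ref{lem:lindeberg} and~\eqref{eq:bulk} give $\EE\|W^2\|_2\le(2+o(1))\kappa\sqrt d$, which settles this case. From now on $\kappa$ is bounded. Since $r\to\infty$, it follows that $m\to\infty$ and $\bar\nu_t^2=(1+o(1))s_t/m$.

\emph{Step 2: reduction to a Gaussian matrix.}
Let $\Delta_t=Z_t^2-\bar\nu_t^2(g_tg_t^T-I)$. For unit $v$, the variable $v^T\Delta_tv$ has type $(C\kappa,C/\gamma)$. By~\eqref{eq:moments}, both
\[
\frac{s_t\omega_t(1-\omega_t)}{ad}-\bar\nu_t^2\qquad\text{and}\qquad\frac\beta a(v^T\Phi_tv-\gamma)
\]
are $o(\kappa)$ in $L^2$. Furthermore $\|v^T(g_t-\alpha_t)\|_{L^4}\le C(d^{-1/2}+|v^Tu_t|)$. Therefore
\[
\frac1n\sum_t\Var(v^T\Delta_tv)\le o(\kappa^2)+\frac{Cr}{m^2}\,v^T\Sigma_Xv=o(\kappa^2).
\]
By Lemma~\ref{lem:lindeberg} and~\eqref{eq:net}, $n^{-1/2}\sum_t\Delta_t$ is negligible. Up to negligible terms, $W$ therefore equals
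\[
n^{-1/2}\sum_t\big[\bar\nu_t(x_tg_t^T+g_tx_t^T)+\bar\nu_t^2(g_tg_t^T-I)\big].
\]
Choose $\kappa'=(1+o(1))\kappa$ with $\kappa'\ge\max_t\bar\nu_t^2$. Add independent Gaussian noise to each $\bar\nu_tg_t$ to bring its covariance up to $\kappa'I$. The last display is then a conditional expectation of
\[
n^{-1/2}\big[\sqrt{\kappa'}(XG^T+GX^T)+\kappa'(GG^T-nI)\big],
\]
where $G$ is a $d\times n$ standard Gaussian matrix. By Jensen's inequality it suffices to bound the expected norm of this matrix. As $\psi(\kappa')\sim\psi(\kappa)$, we write $\kappa$ for $\kappa'$.

Since $n\ge d$ and $G$ is rotation invariant, we may assume $X=\sqrt n\,[\Sigma_X^{1/2},0]$. The linear part then involves only the first $d$ columns $G_1$ of $G$. In the quadratic part, replace $G_1$ by an independent copy, at a negligible cost of $C\kappa d/\sqrt n$. The two parts are now independent. Lemma~\ref{lem:lindeberg}, with $\sigma=C\psi(\kappa)$ and $M$ the linear part, reduces the problem to
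\[
\Gamma=\sqrt\kappa\,\big(\Sigma_X^{1/2}G_1^T+G_1\Sigma_X^{1/2}\big)+\kappa\,\Omega ,
\]
where $\Omega$ is an independent GOE matrix.

\emph{Step 3: the norm of $\Gamma$.}
Let $\Pi$ project onto the eigenvectors of $\Sigma_X$ with eigenvalues above $\sqrt\gamma$. Its rank $k$ is at most $r/\sqrt\gamma=o(\kappa d)$, and $\Sigma_X\preceq\Pi+\sqrt\gamma I$. With $D=(\kappa I+\Pi)^{1/2}$,
\[
\Var\tr(\Gamma H)=2\kappa^2\|H\|_F^2+4\kappa\tr(H\Sigma_XH)\le2\|DHD\|_F^2+4\kappa\sqrt\gamma\,\|H\|_F^2 .
\]
Hence $\EE\|\Gamma\|_2\le\EE\|D\Omega D\|_2+o(\sqrt{\kappa d})$.

Put $h=\max(1,\kappa^{-1/2})$ and $\lambda_\pm=\lambda_{\max}(\pm\Omega+h\sqrt d\,\Pi)$. The Sudakov--Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum~\cite{sf}. Compare $v^T\Omega v$ with $2g^Tv$ on the unit sphere, where $g$ is standard Gaussian. Setting $z=|(I-\Pi)v|$,
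\[
\EE\lambda_\pm\le\EE\Big[2|\Pi g|+h\sqrt d+\max_{z\ge0}\big(2|g|z-h\sqrt d\,z^2\big)\Big]\le2\sqrt k+(h+1/h)\sqrt d .
\]
By the Gaussian Poincar\'e inequality, $\Var\lambda_\pm\le2$. So $e=\big(\max(\lambda_+,\lambda_-)-(h+1/h)\sqrt d\big)_+$ has mean at most $2\sqrt k+C=o(\sqrt{\kappa d})$. Finally,
\[
\pm D\Omega D\preceq\sqrt d\,D\big((h+1/h)I-h\Pi\big)D+(1+\kappa)eI .
\]
The matrix $D((h+1/h)I-h\Pi)D$ has eigenvalues $\kappa(h+1/h)$ and $(1+\kappa)/h$. Both are at most $\psi(\kappa)$, which completes the proof. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:gauss}:}
We show that for each fixed $q\in(0,1)$,
\begin{equation}\label{eq:transfer}
q\,\cR_G\le\cR_2+o\big(\psi(\kappa)\sqrt{d/n}\big).
\end{equation}
The left side is the minimax risk over $\Theta(q,r)$. For $\Sigma$ in that class, Gaussian concentration of $|x_t|$ and $\|X\|_2$ shows that $X\notin\cX_2(1,r)$ with probability at most $ne^{-c_qr}+e^{-c_qn}=o(1/n)$. Any estimator for $\cX_2(1,r)$ may be reset to zero when its norm exceeds $2$, without increasing its loss. After this change, the exceptional event contributes $o(1/n)$ to $\EE\|\hat\Sigma-\Sigma\|_2$. By~\cite{kl},
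\[
\EE\|\Sigma_X-\Sigma\|_2\le C\big(\sqrt{\|\Sigma\|_2\tr\Sigma/n}+\tr\Sigma/n\big)\le C\sqrt{r/n}=o\big(\sqrt{\kappa d/n}\big).
\]
The triangle inequality gives~\eqref{eq:transfer}. Apply Theorem~\ref{thm:spec_upper} and let $q\uparrow1$. \qed

\subsection{Lower Bounds}

We first describe the hard distribution on the cube. Fix $K>0$, let
\[
\varphi(u)\propto\exp\big(Ku^2-1/(1-u^2)\big),\qquad |u|<1,
\]
be a probability density, and let $\sigma^2$ be its variance. Then $\sigma^2\to1$ as $K\to\infty$. Let $\varphi_*$ be a smooth even density supported in $[-\frac12,\frac12]$. For $|\vartheta|\le\vartheta_0$, with $\vartheta_0$ small and fixed, the function $\varphi_\vartheta=\varphi+\frac\vartheta2\varphi_*''$ is a density that is at least $\varphi/2$ and has variance $\sigma^2+\vartheta$. Constants in this construction may depend on $K$.

Put $k=\lfloor d/\log d\rfloor$. Let $x$ have independent coordinates $\xi_i$, with density $\varphi_{\vartheta_i}$ for $i\le k$ and $\varphi$ for $i>k$. Realize $\Phi$ as the projection onto the range of a $d\times m$ standard Gaussian matrix $A$, and reveal $(A,A^Tx)$, which determines $(\Phi,\Phi x)$. The score of one observation for $\vartheta_i$ is
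\[
T_i=\EE\Big[\frac{\varphi_*''(\xi_i)}{2\varphi_{\vartheta_i}(\xi_i)}\,\Big|\,A,A^Tx\Big].
\]
It is centered and satisfies $|T_i|\le C$. Let $\bar T=\frac1k\sum_{i\le k}T_i$. The key estimate, proved in the appendix, is the following.

\begin{lemma}[Information in a projected cube]\label{lem:cube}
If $\gamma\to0$, then uniformly in $\vartheta\in[-\vartheta_0,\vartheta_0]^k$ and $i\le k$,
\[
\EE T_i^2\le C\gamma^2,\qquad\EE(T_i-\bar T)^2\le(1+o(1))\frac{m(m+1)}{2\sigma^4d^2}.
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:inf_lower}:}
The upper bound follows by integrating the tail bound of Theorem~\ref{thm:inf_upper}.

For the lower bound, draw the $x_t$ independently as above, so that $X\in\cX_\infty(1)$ always. Put $J=N/(2\sigma^4)$ and $\theta=\sqrt J\vartheta\in\RR^k$. In Lemma~\ref{lem:bayes}, take both norms to be the maximum norm, so that $\sg\sim\sqrt{2\log d}$, and take $\Lambda=\vartheta_0\sqrt J/\sg\to\infty$. The score has coordinates
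\[
S_{\theta,i}=J^{-1/2}\sum_t(T_{t,i}-\bar T_t)+J^{-1/2}\sum_t\bar T_t .
\]
By Lemma~\ref{lem:cube}, the second term, which does not depend on $i$, has variance $O(1)$. The first has variance at most $1+o(1)$ and summands bounded by $C/\sqrt N$. Multiply it by $\rho$ and add $\sqrt{1-\rho^2}G_i$. The logarithm of the moment generating function of the result is at most
\[
\frac{(1+o(1))\lambda^2}{2(1-C|\lambda|/\sqrt N)},\qquad |\lambda|<\sqrt N/C .
\]
The exponential bound for a maximum, with $|\lambda|=\sqrt{2\log(2k)}=o(\sqrt N)$, now gives~\eqref{eq:score} with $\epsilon=o(1)$. So for every estimator $\hat\Sigma$,
\[
\sup_\vartheta\EE\max_{i\le k}|\hat\Sigma_{ii}-\sigma^2-\vartheta_i|\ge(1-o(1))\frac{\sg}{\sqrt J}=(2-o(1))\,\sigma^2\sqrt{\frac{\log d}N}.
\]
By Hoeffding's inequality, $\EE\max_{i\le k}|(\Sigma_X)_{ii}-\sigma^2-\vartheta_i|\le C\sqrt{\log d/n}$. This is of smaller order because $N/n\to0$. Hence $\liminf\cR_\infty\sqrt{N/\log d}\ge2\sigma^2$, and we let $K\to\infty$. \qed

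\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:spec_lower}:}
By Theorem~\ref{thm:spec_upper} and~\eqref{eq:transfer}, it suffices to bound $\cR_G$ from below.

\emph{Step 1: the family.}
Let $\beta=r/d$ and $\Sigma_0=\mathrm{diag}(1,\beta,\dots,\beta)$. Give the symmetric matrices the inner product $\langle\theta,\vartheta\rangle=\frac12\tr(\theta\vartheta)$, with Euclidean norm $|\cdot|$. The standard Gaussian $G$ in this space is a GOE matrix. Decompose $\theta=\theta_0+\theta_1+\theta_2$ orthogonally, where $\theta_0\in\mathrm{span}(e_1e_1^T,I)$, $\theta_1=e_1w^T+we_1^T$ with $w\perp e_1$, and $\theta_2$ is a traceless matrix on $e_1^\perp$. Define
\[
\cT\theta=\beta\theta_0+\tau\theta_1+\kappa\theta_2,\qquad\tau^2=\kappa^2+\frac{(1-\beta)r}{m+1},\qquad\Sigma_\theta=\Sigma_0+n^{-1/2}\cT\theta .
\]
Here $\beta\le\kappa\le\tau\le C\psi(\kappa)$. We apply Lemma~\ref{lem:bayes} with $\|\theta\|=\|\cT\theta\|_2$, $\|\theta\|'=\|\theta\|_2$ and $\Lambda=(N/d)^{1/4}$. We have
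\begin{equation}\label{eq:white}
\Sigma_0^{-1/2}(\cT\theta)\Sigma_0^{-1/2}=\beta\Sigma_0^{-1}\theta_0+\frac\tau{\sqrt\beta}\theta_1+\frac\kappa\beta\theta_2,
\end{equation}
and each of $\|\beta\Sigma_0^{-1}\|_2$, $\tau/\sqrt\beta$ and $\kappa/\beta$ is at most $1/\gamma$. Consequently $(1-C/\Lambda)\Sigma_0\preceq\Sigma_\theta\preceq(1+C/\Lambda)\Sigma_0$ on $\cK$. Since $\tr\Sigma_0\le r+1$, the family lies in $\Theta(1,r)$ after rescaling by $1-o(1)$. Estimators may be assumed symmetric, and $\cT$ is invertible. It therefore remains to show that $\sg\ge(1-o(1))\psi(\kappa)\sqrt d$ and that~\eqref{eq:score} holds with $\epsilon=o(1)$.

\emph{Step 2: the value of $\sg$.}
Up to a matrix of expected norm $O(\kappa)$, $\cT G$ equals $\kappa G+(\tau-\kappa)G_1$. Householder reduction fixing $e_1$~\cite{de} makes the latter tridiagonal, with centered diagonal and off-diagonal entries $\tau\chi_{d-1},\kappa\chi_{d-2},\kappa\chi_{d-3},\dots$, where $\chi_j$ is a chi variable with $j$ degrees of freedom. For fixed $\ell$ and a nonnegative deterministic vector $v=(v_0,\dots,v_\ell)$, the Rayleigh quotient gives
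\[
\sg\ge(1-o(1))\sqrt d\;\frac{2\tau v_0v_1+2\kappa\sum_{j=1}^{\ell-1}v_jv_{j+1}}{|v|^2}-O(\kappa).
\]
If $\lim\kappa\ge1$, take $v$ constant. The quotient is then at least $2\kappa\ell/(\ell+1)$. If $\lim\kappa<1$, then $m\to\infty$, $\beta\to0$ and $\tau^2\sim\kappa(1+\kappa)$. Take $v_0=(1+\kappa)^{-1/2}$ and $v_j=\kappa^{(j-1)/2}$ for $j\ge1$. Up to relative errors $o(1)+O(\kappa^\ell)$, the numerator is $2\sqrt\kappa/(1-\kappa)$ and the denominator is $2/(1-\kappa^2)$. Their ratio is $\psi(\kappa)$. In both cases, letting $\ell\to\infty$ proves the bound on $\sg$.

\emph{Step 3: the score.}
Let $A$ be an orthonormal basis of the range of $\Phi$, and let $K=A(A^T\Sigma_\theta A)^{-1}A^T$. For a direction $\vartheta$, put $H=\cT\vartheta$. Then $\sqrt n\langle S_\theta,\vartheta\rangle$ is a sum of $n$ independent copies of
\[
\xi=\tfrac12\big(x^TKHKx-\tr KH\big).
\]
Given $A$, we have $Kx\sim\mathcal N(0,K)$. So $\xi$ is conditionally a centered Gaussian quadratic form with variance $\cV(K,H)=\frac12\tr(KHKH)$ and $j$th absolute moment at most $j!\,C^j\cV(K,H)^{j/2}$. The function $\cV$ is increasing in $K\succeq0$. Since $K\preceq\Sigma_\theta^{-1}\preceq2\Sigma_0^{-1}$, equation~\eqref{eq:white} gives $\cV(K,H)\le4|\vartheta|^2/\gamma^2$. We claim that also
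\begin{equation}\label{eq:fisher}
\EE\,\cV(K,H)\le(1+o(1))|\vartheta|^2 .
\end{equation}

As $K\preceq(1+o(1))K_0$, where $K_0$ is the matrix at $\theta=0$, we may work with $K_0$. The form $H\mapsto\EE\cV(K_0,H)$ is invariant under orthogonal maps fixing $e_1$. The three components have no irreducible subrepresentation in common, so cross terms vanish and we can treat them separately. From $K_0\preceq\Phi/\beta$ we obtain
\[
\cV(K_0,\beta\vartheta_0)\le|\vartheta_0|^2,\qquad\EE\cV(K_0,\kappa\vartheta_2)\le\frac{\kappa^2}{2\beta^2}\tr(\vartheta_2\cL(\vartheta_2))=\frac{a\kappa^2}{\beta^2}|\vartheta_2|^2\le|\vartheta_2|^2 .
\]
For $\vartheta_1=e_1w^T+we_1^T$ we have $|\vartheta_1|=|w|$ and $\cV(K_0,\vartheta_1)=(e_1^TK_0e_1)(w^TK_0w)+(w^TK_0e_1)^2$. Let $\omega=e_1^T\Phi e_1$ and $f(\omega)=\omega/(\beta+(1-\beta)\omega)$. Then $K_0e_1=\Phi e_1/(\beta+(1-\beta)\omega)$, and by symmetry
\[
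\EE[w^T\Phi w\mid\omega]=\frac{m-\omega}{d-1}|w|^2,\qquad\EE[(w^T\Phi e_1)^2\mid\omega]=\frac{\omega(1-\omega)}{d-1}|w|^2 .
\]
Using the concavity of $f$,
\[
\EE\cV(K_0,\vartheta_1)\le\frac{(m+1)\EE f(\omega)}{\beta(d-1)}|w|^2\le\frac{(m+1)f(\gamma)}{\beta(d-1)}|w|^2=\frac d{d-1}\,\frac{|w|^2}{\tau^2}.
\]
This proves~\eqref{eq:fisher}.

It follows that $\xi$ has type $(C|\vartheta|,C/\gamma)$ and that $S_\theta$ has covariance at most $(1+o(1))$ times that of $G$. For unit $v$, the functional $S\mapsto v^T(\cT S)v$ has Euclidean norm at most $\sqrt2\tau$. So Lemma~\ref{lem:lindeberg} applies to $W=\rho\cT S_\theta$ and $M=\sqrt{1-\rho^2}\,\cT G$, with $\sigma=C\tau$ and $B=C/\gamma$. It bounds the left side of~\eqref{eq:score} by $(1+o(1))\sg+o(\tau\sqrt d)=(1+o(1))\sg$, uniformly in $\theta$ and $\rho$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:uncentered}:}
Here $y$ is rotation invariant and $|y|^2\sim\chi^2_m$. The error is the average of $n$ copies of $Z+(|y|^2/m-1)I$, where $Z=a^{-1}(yy^T-|y|^2I/d)$. The scalar part contributes $O(n^{-1/2})$. Given $\Phi$, we have $v^Ty\sim\mathcal N(0,v^T\Phi v)$, so $v^TZv$ has type $(C/\gamma,C/\gamma)$ by~\eqref{eq:moments}. By invariance, the covariance of $Z$ on traceless symmetric matrices is the scalar
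\[
\frac{\EE\|Z\|_F^2}{(d-1)(d+2)/2}=\frac{2m(m+2)}{a^2d(d+2)}\sim2\,\frac{m+2}{m+1}\,\frac nN .
\]
A GOE matrix with its trace removed has expected norm $(2+o(1))\sqrt d$, so Lemma~\ref{lem:lindeberg} gives the claim. \qed

\section{Conclusions}\label{sec:conclusion}

We have found the first-order minimax risk of distribution-free compressive covariance estimation in both norms considered in~\cite{aks}, and that of the Gaussian spectral problem. A linear estimator attains these risks once it is centered using the parameters of the class.

Several cases remain open. The exact constants are proved only for $m=o(d)$. The spectral formula assumes $N\gg d$, which for $r\ll d$ is more than consistency requires, and it does not cover $r=O(\log n)$. We have also not determined the entrywise constant for Gaussian data with bounded variances, whose lengths need not concentrate.

\appendix
\section{Proofs of Technical Lemmas}

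\subsection{Proof of Lemma~\ref{lem:decomp}}
Expand $yy^T$ by~\eqref{eq:beta}, and use $|y|^2=s\omega$, $\EE\alpha\alpha^T=\frac d{d-1}(I-uu^T)$ and $\EE Z=0$. This gives the decomposition, with $\zeta$ and $\zeta'$ the centered versions of
\[
\frac1a\Big(\omega^2-\frac{\omega(1-\omega)}{d-1}\Big)\qquad\text{and}\qquad\frac d{a(d-1)}\Big(\frac{m+2}{d+2}\,\omega-\omega^2\Big).
\]
Their bounds follow from~\eqref{eq:moments} and $a\asymp\gamma^2$. Next,
\[
a|v^TZ^2w|\le\beta\big[\omega(|v^T\alpha||w^T\alpha|+2)+v^T\Phi v+w^T\Phi w+\gamma\big],
\]
where $v^T\Phi v$ and $w^T\Phi w$ are distributed as $\omega$. So $\EE|v^TZ^2w|^k\le k!\,(C\beta/a)^k\gamma^2$. Since $\beta/a\asymp\kappa/\gamma$, this is the stated type.

For~\eqref{eq:bulk}, note that $Z^2$ is traceless and that its law is invariant under orthogonal maps fixing $u$. Under this group the traceless symmetric matrices split into three non-isomorphic irreducible subspaces: the line through $uu^T-I/d$, the matrices $uw^T+wu^T$ with $w\perp u$, and the traceless matrices on $u^\perp$. By Schur's lemma, these are eigenspaces of the covariance operator of $aZ^2$.

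Only $\beta(\Phi-\gamma I)$ contributes to the first two subspaces. That matrix is invariant in law under all rotations, so the eigenvalue there is
\[
\frac{\beta^2m(1-\gamma)}{(d-1)(d+2)/2}=2\beta^2b\le2\beta^2a .
\]
The third subspace has dimension $(d+1)(d-2)/2$. The component of $aZ^2$ in it equals that of $Y=(s/d)\omega(1-\omega)\alpha\alpha^T-\beta\Phi$. Applying $\Phi$ to~\eqref{eq:beta} shows that $\alpha^T\Phi\alpha=d(1-\omega)$. Hence
\[
\EE\|Y\|_F^2=s^2\,\EE\omega^2(1-\omega)^2-2\beta s\,\EE\omega(1-\omega)^2+\beta^2m .
\]
This is convex in $s\in[0,\beta d]$. At $s=0$ it equals $\beta^2m$. At $s=\beta d$, using $\omega(1-\omega)^2\ge\omega-2\omega^2$, it is at most
\[
\beta^2\big[m(m+2)-2m+4\gamma(m+2)+m\big]\le(1+6\gamma)\beta^2m(m+1).
\]
All three eigenvalues are therefore at most $2(1+C\gamma)\beta^2a$. Dividing by $a^2$ gives~\eqref{eq:bulk}. \qed

\subsection{Proof of Lemma~\ref{lem:lindeberg}}
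Fix $\epsilon\in(0,\frac14)$ and $K>0$. Let $\mathcal M$ be an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points, and put $\lambda=K\sqrt d/\sigma$. The function $F(H)=\lambda^{-1}\log\sum_{v\in\mathcal M,\pm}e^{\pm\lambda v^THv}$ satisfies
\[
(1-2\epsilon)\|H\|_2\le F(H)\le\|H\|_2+K^{-1}\log(6/\epsilon)\,\sigma\sqrt d .
\]
Replace the $Z_t$ one at a time by independent centered Gaussian matrices with the same covariances. Their quadratic forms also have type $(\sigma,B)$.

At one step, let $H$ be either version of $Z_t/\sqrt n$ and let $M'$ be the sum of all other terms. Let $\langle\cdot\rangle$ denote the average over $(v,\pm)$ with weights proportional to $e^{\pm\lambda v^TM'v}$, and let $U=\pm v^THv$. For $s\in[0,1]$,
\[
\Big|\frac{d^3}{ds^3}F(M'+sH)\Big|\le8\lambda^2\frac{\langle|U|^3e^{\lambda sU}\rangle}{\langle e^{\lambda sU}\rangle}
\le8\lambda^2\langle|U|^3e^{\lambda|U|}\rangle\langle e^{\lambda|U|}\rangle\le8\lambda^2\langle|U|^3e^{2\lambda|U|}\rangle .
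\]
The second inequality is Jensen's, and the third holds because increasing functions of $|U|$ are positively correlated.

The weights are independent of $H$, and $\lambda\sigma B/\sqrt n\to0$. Expanding the exponential thus bounds the expectation of the right side by $C\lambda^2\sigma^3Bn^{-3/2}$. The Taylor terms of order at most two have the same expectation for both versions of $H$. Summing over $t$,
\[
|\EE F(M+W)-\EE F(M+\Gamma)|\le CK^2B\sqrt{d/n}\;\sigma\sqrt d=o(\sigma\sqrt d).
\]
By~\eqref{eq:net}, $\EE\|M+\Gamma\|_2=O(\sigma\sqrt d)$. Let $K\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:bayes}}
Let the prior density $p$ be proportional to the density of $\Lambda G/2$ times the cutoff $c(\theta)=(1-\|\theta\|'/(\Lambda\EE\|G\|'))_+$. The normalizing constant is at least $1/2$. Every norm satisfies $\|v\|\le\sqrt{\pi/2}\,|v|\,\EE\|G\|$. Applying this to both norms gives $\|\nabla c\|\le\pi\sg/(2\Lambda)$ almost everywhere. Hence
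\[
\EE\|\nabla\log p(\theta)\|\le2(2+\pi/2)\sg/\Lambda\le8\sg/\Lambda .
\]

Put $U=\theta-\hat\theta$, $T=-\nabla\log p(\theta)-S_\theta$ and $\epsilon'=\epsilon+8/\Lambda$. We may assume that $\EE\|U\|<\infty$ and $\epsilon'<1$. For $0<\rho<1$, the function $F_\rho(v)=\EE\|\rho v+\sqrt{1-\rho^2}G\|$ is even, convex and smooth, with bounded first and second derivatives. It solves the Ornstein--Uhlenbeck equation $\rho\,\partial_\rho F_\rho=\langle v,\nabla F_\rho\rangle-\Delta F_\rho$.

Integrating by parts in $\theta$ against $p(\theta)q_\theta$ gives $\EE\Delta F_\rho(U)=\EE\langle T,\nabla F_\rho(U)\rangle$. Here the complete score has been replaced by $S_\theta$, which is allowed because $U$ depends only on $\theta$ and the observations. For $f(\rho)=\EE F_\rho(U)$, convexity and~\eqref{eq:score} now give
\[
\rho f'(\rho)=\EE\langle U-T,\nabla F_\rho(U)\rangle\ge f(\rho)-\EE F_\rho(T)\ge f(\rho)-(1+\epsilon')\sg .
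\]
So $(f(\rho)-(1+\epsilon')\sg)/\rho$ is nondecreasing on $(0,1]$. Also $f(\rho)\ge F_\rho(0)\ge(1-\rho^2)\sg$. Therefore
\[
\EE\|U\|=f(1)\ge(1+\epsilon')\sg-(\rho+\epsilon'/\rho)\sg ,
\]
and we take $\rho=\sqrt{\epsilon'}$. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}
Let $g_i\in\RR^m$ be the rows of $A$. Put $z=A^Tx=\sum_i\xi_ig_i$ and $z_0=\sum_{i>k}\xi_ig_i$. We call the coordinates $i>k$ \emph{noise} coordinates. Conditional expectations will be bounded in $L^2$ by testing against smooth compactly supported functions $f$ of $(A,z)$ or of $(A,z_0)$. The symbol $\partial_g$ denotes the derivative of $f$ in its second argument, in direction $g$.

\emph{Step 1: moving derivatives to the noise coordinates.}
Let $E$ be a set of at most two indices, let $w$ be a function of $\xi_E$ with $|w|\le C$, and let $j_1,\dots,j_\ell\in E$ with $\ell\le3$. We claim that, for either kind of test function,
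\begin{equation}\label{eq:move}
\big|\EE[w(\xi_E)\,\partial_{g_{j_1}}\cdots\partial_{g_{j_\ell}}f]\big|\le C\gamma^{\ell/2}\|f\|_{L^2}.
\end{equation}
Let $A_1$ consist of the $d_1\sim d$ rows of $A$ that belong to noise coordinates outside $E$, and let $\mu$ be the product density of these coordinates. The vector $v_j=A_1(A_1^TA_1)^{-1}g_j$ satisfies $A_1^Tv_j=g_j$. So $\partial_{g_j}$ acts as the derivative in these coordinates along $v_j$. After integration by parts, the left side of~\eqref{eq:move} is $|\EE[wf\,\partial_{v_{j_1}}\cdots\partial_{v_{j_\ell}}\mu/\mu]|$.

Expand the last factor in coordinate derivatives. Each $\varphi^{(i)}/\varphi$ with $i\ge1$ is centered and square integrable under $\varphi$. Hence terms involving different sets of coordinates are orthogonal, and each set occurs in at most $\ell^\ell$ terms. Given $A$, the factor thus has $L^2$ norm at most $C\prod_i|v_{j_i}|$. Finally, $|v_j|^2=g_j^T(A_1^TA_1)^{-1}g_j$ is distributed as a ratio $\chi^2_m/\chi^2_{d_1-m+1}$ of independent variables, so $\EE|v_j|^6\le C\gamma^3$. H\"older's inequality gives~\eqref{eq:move}.

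Say that a function $h$ of a coordinate with density $\varphi_\vartheta$ has \emph{order} $\ell$ if $h\varphi_\vartheta=(w\varphi_\vartheta)^{(\ell)}$, where $|w|\le C$ and $w\varphi_\vartheta$ is smooth on $\RR$. A bounded centered $h$ with $h\varphi_\vartheta$ smooth has order one. Indeed, $\varphi$ is positive in $(-1,1)$ and monotone near $\pm1$, so the primitive of $h\varphi_\vartheta$ is at most $C\varphi_\vartheta$ in absolute value.

\emph{Step 2: second derivatives of the noise density.}
Let $A_0$ consist of all $d_0=d-k$ noise rows, let $\xi$ be the vector of noise coordinates, and let $\mu_0$ be its density. Write $A_0=UQ^{1/2}$ with $Q=A_0^TA_0$. Then $U$ is a uniform orthonormal frame, with rows $u_j$, and is independent of $Q$. Define
\[
R=\frac{\nabla^2\mu_0}{\mu_0}(\xi),\qquad M_0=U^T\,\EE[R\mid U,U^T\xi]\,U,\qquad M=Q^{-1/2}M_0Q^{-1/2}.
\]
We show that
\begin{equation}\label{eq:M}
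\EE\|M\|_F^2\le(1+o(1))\frac{m(m+1)}{\sigma^4d^2}.
\end{equation}

For $j\ne l$ we have $R_{jl}=\varrho(\xi_j)\varrho(\xi_l)$, where $\varrho=-\varphi'/\varphi$ has order one. The identity function also has order one: $u\varphi=(w\varphi)'$, and integration by parts gives $\int w\varphi=-\sigma^2$. Put $h(u)=\varrho(u)-u/\sigma^2$. Then $h\varphi=-((1+w/\sigma^2)\varphi)'$, and $1+w/\sigma^2$ is bounded and centered. So $h$ has order two. Split $R$ into its diagonal and the off-diagonal matrices
\[
R'_{jl}=\sigma^{-4}\xi_j\xi_l,\qquad R''_{jl}=h(\xi_j)\varrho(\xi_l)+\sigma^{-2}\xi_jh(\xi_l).
\]
Each product in $R''_{jl}$ has total order three. Integration by parts in $\xi_j,\xi_l$ and~\eqref{eq:move} show that $\EE[R''_{jl}\mid A,z_0]=\EE[R''_{jl}\mid U,U^T\xi]$ has $L^2$ norm at most $C\gamma^{3/2}$. The contribution of $R''$ to $M_0$ therefore has mean squared Frobenius norm at most $Cd^2\gamma^3=o(m^2)$.

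For the other two parts, we drop the conditioning by Jensen's inequality. The diagonal entries of $R$ are independent and centered, so they contribute at most $C\sum_j\EE|u_j|^4\le Cm^2/d$. The main part satisfies
\[
\EE\|U^TR'U\|_F^2=\sigma^{-4}\,\EE\sum_{j\ne l}\big(|u_j|^2|u_l|^2+(u_j^Tu_l)^2\big)\le\sigma^{-4}(m^2+m).
\]
By Minkowski's inequality, $\EE\|M_0\|_F^2\le(1+o(1))\sigma^{-4}m(m+1)$.

The smallest singular value of $A_0$ is at least $\sqrt{d_0}-\sqrt m-d^{1/4}$, except with probability $e^{-\sqrt d/2}$~\cite[Theorem II.13]{ds}. Each diagonal entry of $Q^{-1}$ is distributed as $1/\chi^2_{d_0-m+1}$, so $\|\tr Q^{-1}\|_{L^4}\le C$. Together these give $\EE\|Q^{-1}\|_2^2\le(1+o(1))/d^2$. Since $Q$ and $M_0$ are independent, \eqref{eq:M} follows.

\emph{Step 3: the scores.}
For $i\le k$ and a test function $f(A,z)$, two integrations by parts in $\xi_i$ give
\[
\EE[T_if]=\tfrac12\,\EE\Big[\frac{\varphi_*}{\varphi_{\vartheta_i}}(\xi_i)\,\partial_{g_i}^2f\Big].
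\]
By~\eqref{eq:move}, $\|T_i\|_{L^2}\le C\gamma$. The function $\varphi_*/\varphi_{\vartheta_i}-1$ is bounded and centered, so it has order one. By~\eqref{eq:move} with $\ell=3$, replacing the ratio by $1$ changes the right side by at most $C\gamma^{3/2}\|f\|_{L^2}$. Integration by parts in the noise coordinates along $UQ^{-1/2}g_i$ gives $\EE\,\partial_{g_i}^2f=\EE[f\,g_i^TMg_i]$. Thus
\[
\big\|T_i-\tfrac12\EE[g_i^TMg_i\mid A,z]\big\|_{L^2}\le C\gamma^{3/2}.
\]
The matrix $M$ is independent of $g_1,\dots,g_k$. Given $M$, the variables $g_i^TMg_i$ are therefore i.i.d.\ with variance $2\|M\|_F^2$. Subtracting the average over $i$ and applying Jensen's inequality,
\[
\|T_i-\bar T\|_{L^2}\le\big(\tfrac12\EE\|M\|_F^2\big)^{1/2}+C\gamma^{3/2}.
\]
The lemma follows from~\eqref{eq:M}. \qed

\end{document}
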